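# A Short Proof of the Probability Bounds for Recursive Automata Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the finite-time bounds of Chang, Fu, Hu, and Marcus for the recursive automata sampling algorithm (RASA). One supermartingale controls an automaton without any estimate of its sample counts. Only expected errors are passed up the sampled tree, so a confidence bound is needed only at the root. With the original constants, the confidence level improves from a product that decays exponentially in the sample sizes to its first factor. The bound on the value holds without the original gap assumption. The bound on the optimal action is false as printed, because its iteration count contains an upper limit on the learning rate in place of the rate itself. We prove it with that symbol corrected, through an estimate that is sharp within a factor of four.**

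***Index Terms*—Learning automata, Markov decision process (MDP), sampling, supermartingale.**

## I. Introduction

Let an MDP with horizon $H<\infty$ evolve by $x_{i+1}=f(x_i,a_i,w_i)$, $i=0,\ldots,H-1$. The state set $X$ may be infinite, the action set $A$ has finite size $m$, and the $w_i$ are independent and uniform on $[0,1]$. Stage $i$ earns $R(x_i,a_i,w_i)\in[0,R_{\max}]$. We take $f$ and $R$ to be measurable and put $D=HR_{\max}>0$. The task is to estimate the optimal expected total reward $V_0^*(x_0)$ from a given state $x_0$, and to find an optimal first action.

Chang, Fu, Hu, and Marcus [3] introduced RASA for this task (see also [4, Ch. 2]). Their main result, [3, Theorem 3.2], bounds 1) the probability that the root automaton concentrates on the optimal action and 2) the probability of a large error in the estimated value. Their proof imports a lower-tail bound for sample counts from Rajaraman and Sastry [10], establishes a deviation inequality for averages of random length, combines the two, and then multiplies success probabilities through the tree. We know of no analysis of RASA by another route.

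The proof here has two steps. First, an exponential process attached to an action shrinks in expectation at every iteration, yet it is at least one whenever the action is badly estimated *or has not been tried*. This removes the need to count samples. Second, the responses to an action are independent and bounded, however inaccurate the recursive calls may be. The lower levels therefore matter only through their mean errors, and these add. The only probabilistic inequalities we quote are Hoeffding's lemma and the maximal inequality for supermartingales.

Both steps have antecedents. The lower bound on the sampling probabilities comes from [10]. Exponential supermartingales are standard for adaptively sampled means; see [3, Appendix I], [5, Lemma 4.3], and [11]. Closest to our first step is the work of Martin and Tilak [9] on a single automaton with vanishing learning rates. They observed that the pursuit argument needs accuracy at all late iterations simultaneously, a point that also concerns [3, Appendix IV]. They also used the sampling probabilities to bound the moment generating function of a sample count. We perform that calculation inside the supermartingale, which avoids their conditioning on the count and their sum over iterations.

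As for the second step, expected values are propagated between stages in the analysis of adaptive multistage sampling [2], and bias is bounded by the error of the next level in nested Monte Carlo estimates such as [1]. Grill, Valko, and Munos [6] treat bias and variance separately in tree planning. The classical alternative is a union bound over all nodes, as in sparse sampling [8]. Our contribution is to show that these ideas give the RASA bounds directly, with the constants of [3].

Section II recalls the algorithm. Section III states the results, whose proofs are in the appendices. Section IV illustrates the necessary correction, and Section V records further consequences.

## II. Algorithm

The optimal values satisfy $V_H^*=0$ and

$$Q_i^*(x,a)=E\big[R(x,a,w)+V_{i+1}^*(f(x,a,w))\big],\qquad V_i^*(x)=\max_{a\in A}Q_i^*(x,a).$$

RASA, restated in Fig. 1, approximates this recursion with budgets $K_i$ and learning rates $\mu_i\in(0,1)$. Every call uses fresh randomness.

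---

- **Input:** stage $i$ and state $x$. If $i=H$, return $\hat V_H(x)=0$.
- **Initialization:** let $P_x(0)$ be the uniform distribution on $A$.
- **Loop:** for $k=1,\ldots,K_i$:
  - Draw $a_k\sim P_x(k-1)$ and, independently, $w_k\sim U(0,1)$.
  - Obtain the response $Y_k=R(x,a_k,w_k)+\hat V_{i+1}(f(x,a_k,w_k))$ by a recursive call.
  - Let $\hat Q_k(a)$ be the average of the $Y_j$ with $j\le k$ and $a_j=a$. Choose a maximizer $\hat a_k$ of $\hat Q_k$.
  - Set $P_x(k)(a)=(1-\mu_i)P_x(k-1)(a)+\mu_i I\{a=\hat a_k\}$ for all $a$.
- **Exit:** return $\hat V_i(x)=\max_a\hat Q_{K_i}(a)$.

Fig. 1. The algorithm of [3], with iterations numbered from one.

---

Ties may be broken by any rule internal to the call. An untried action may be omitted from the maximum or given any default estimate in $[0,(H-i)R_{\max}]$. All responses, estimates, and optimal values then lie in $[0,D]$. The update rule gives, on every sample path,

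$$P_x(k)(a)\ge (1-\mu_i)^k/m. \tag{1}$$

## III. Analysis of RASA

Fix a call at stage $i<H$ and state $x$. Given the earlier iterations and $a_k=a$, the response $Y_k$ has mean

$$q_i(x,a):=E\big[R(x,a,w)+\hat V_{i+1}(f(x,a,w))\big],$$

where the expectation includes the randomness of the recursive call. We measure the error of the automaton against these means. For $1\le n\le K_i$, put

$$W_n:=\max_{n\le k\le K_i}\ \max_{a\in A}\big|\hat Q_k(a)-q_i(x,a)\big|$$

if every action is tried in the first $n$ iterations, and $W_n:=D$ otherwise. For $\eta>0$ and $\delta\in(0,1]$, let

$$\nu(\eta,\delta):=\frac{4mD^2}{\eta^2}\ln\frac{12m}{\delta}.$$

**Lemma 3.1:** If $\nu(\eta,\delta)\le n\le K_i$ and $\mu_i\le1-2^{-1/n}$, then $\Pr(W_n\ge\eta)<\delta$ and $E[W_n]\le\eta$.

The second conclusion controls the bias $b_i:=\sup_{x,a}|q_i(x,a)-Q_i^*(x,a)|$.

**Lemma 3.2:** Suppose that $\eta_i>0$, $K_i\ge\nu(\eta_i,1)$, and $\mu_i\le1-2^{-1/K_i}$ for $i=1,\ldots,H-1$. Then $b_0\le\eta_1+\cdots+\eta_{H-1}$.

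To state the theorem, we recall the constants of [3]. With $l=2m/(2m-1)$ and $h(u)=(1+u)\ln(1+u)-u$, they are

$$M=\max\left\{6,\left\lceil\frac{\ln(4/\delta)}{h(\eta/D)}\right\rceil\right\},\qquad 
\lambda(\eta,\delta)=\left\lceil\frac{2M}{\ln l}\ln\left[\frac{lM}{\ln l}\Big(\frac{2M}{\delta}\Big)^{1/M}\right]\right\rceil,$$

and, for $\delta_0,\ldots,\delta_{H-1}\in(0,1)$,

$$\rho=(1-\delta_0)\prod_{i=1}^{H-1}(1-\delta_i)^{K_1\cdots K_i}\ \le\ 1-\delta_0 .$$

Their gap assumption is needed only for the first part.

**Assumption 3.1:** We have $m\ge2$, and the infimum $\theta$, over all $i$ and $x$, of the difference between the largest and second largest entries of $Q_i^*(x,\cdot)$ is positive.

**Theorem 3.1 (cf. [3, Theorem 3.2]):** Let $\delta_0,\ldots,\delta_{H-1}\in(0,1)$.

1) Let Assumption 3.1 hold, let $a^*$ maximize $Q_0^*(x_0,\cdot)$, and put $n=\lambda(\theta/4,\delta_0)$. Suppose that $K_i\ge\lambda(\theta/2^{i+2},\delta_i)$ and $0<\mu_i\le1-2^{-1/K_i}$ for $i=1,\ldots,H-1$. Suppose also that $K_0\ge n$ and $0<\mu_0\le\mu_0^*:=1-2^{-1/n}$. Then, with probability greater than $1-\delta_0$,

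$$1-P_{x_0}(K_0)(a^*)\le(1-\mu_0)^{K_0-n}. \tag{2}$$

In particular, if $\epsilon\in(0,1)$ and

$$K_0>n+\left\lceil\frac{\ln\epsilon}{\ln(1-\mu_0)}\right\rceil, \tag{3}$$

then $\Pr\big(P_{x_0}(K_0)(a^*)>1-\epsilon\big)>1-\delta_0\ge\rho$.

2) Let $\epsilon>0$. Suppose that $K_i\ge\lambda(\epsilon/2^{i+2},\delta_i)$ and $0<\mu_i\le1-2^{-1/K_i}$ for $i=0,\ldots,H-1$. Then

$$\Pr\left(\big|\hat V_0(x_0)-V_0^*(x_0)\big|>\frac\epsilon2\right)<\delta_0\le1-\rho .$$

Part 2 contains the second assertion of [3, Theorem 3.2], which also assumes a positive gap and $\epsilon\le\theta$.

The first assertion is printed in [3] with $\mu_0^*$ in place of $\mu_0$ in (3), while allowing every $\mu_0\in(0,\mu_0^*)$. That version is false. Summing (1) over $a\ne a^*$ gives, on every sample path,

$$1-P_{x_0}(K_0)(a^*)\ \ge\ \tfrac12(1-\mu_0)^{K_0}\ \ge\ \tfrac14(1-\mu_0)^{K_0-n}. \tag{4}$$

The printed hypotheses permit $\mu_0\to0$ with $K_0$ fixed. For any $\epsilon<1/2$, the event in question then has probability zero once $\mu_0$ is small enough, although $\rho>0$.

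The estimate (2) does hold for every choice of parameters allowed in [3], and (4) shows that it is sharp within a factor of four. The theorem also covers the other natural repair, which is to keep the printed iteration count and take $\mu_0=\mu_0^*$.

## IV. Numerical Example

Take $H=1$ and two actions with constant rewards $1$ and $0$, so that $D=\theta=1$. Let $\delta_0=0.1$ and $\epsilon=1/4$. The formulas give $M=128$, $n=5737$, and $\mu_0^*\approx1.2\times10^{-4}$.

The printed hypotheses admit $K_0=3n+1=17212$ and $\mu_0=10^{-5}$, and would imply $P_{x_0}(K_0)(a^*)>0.75$ with probability above $0.9$. By (4), however, $P_{x_0}(K_0)(a^*)<0.59$ in every run. With the same $K_0$ and $\mu_0=\mu_0^*$, Theorem 3.1 gives the intended guarantee.

## V. Concluding Remarks

The proof uses $\lambda$ only through the inequality $\lambda\ge\nu$, so Theorem 3.1 remains true with $\lceil\nu\rceil$ in its place. In the example, this lowers $n$ from $5737$ to $702$. Likewise, part 1 uses the gap only at $(0,x_0)$, so ties between optimal actions elsewhere do no harm.

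The geometric growth of the budgets with depth, discussed in [3, Section V], is also unnecessary. Take $\eta=\epsilon/(2H)$, $K_0\ge\nu(\eta,\delta_0)$, and $K_i\ge\nu(\eta,1)$ for $i\ge1$, with all $\mu_i\le1-2^{-1/K_i}$. The two lemmas and (7) below then bound the value error by $\epsilon/2$ with probability greater than $1-\delta_0$. Only the root budget depends on the desired confidence.

## Appendix I: Proof of Lemma 3.1

We use two standard facts.

- *Hoeffding's lemma* [7]: if $Y\in[0,1]$, then $E[e^{s(Y-EY)}]\le e^{s^2/8}$ for all real $s$.
- *The maximal inequality* [12]: if $Z_n,\ldots,Z_K$ is a nonnegative supermartingale, then $\Pr(\max_{n\le k\le K}Z_k\ge1)\le E[Z_n]$.

Rescale the rewards and $\eta$ so that $D=1$. For $t\in(0,1]$, $a\in A$, and $\sigma\in\{-1,1\}$, define

$$Z_k=\exp\Big(4t\sum_{j=1}^k I\{a_j=a\}\big[\sigma(Y_j-q_i(x,a))-t\big]\Big),\qquad Z_0=1 .$$

If $a_k\ne a$, then $Z_k=Z_{k-1}$. Given the past and $a_k=a$, Hoeffding's lemma bounds the mean of $Z_k/Z_{k-1}$ by $e^{2t^2-4t^2}\le(1+2t^2)^{-1}\le1-t^2/2$. Hence, with $\mathcal F_k$ denoting the history of the first $k$ iterations,

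$$E[Z_k\mid\mathcal F_{k-1}]\le Z_{k-1}\Big(1-\frac{t^2}{2}P_x(k-1)(a)\Big). \tag{5}$$

Thus $Z$ is a supermartingale up to time $K_i$. For $k\le n$, (1) and $(1-\mu_i)^n\ge1/2$ give $P_x(k-1)(a)\ge1/(2m)$. Iterating (5) yields $E[Z_n]\le e^{-ct^2}$, where $c=n/(4m)$.

If $W_n\ge t$, then $Z_k\ge1$ for some pair $(a,\sigma)$ and some $k\in[n,K_i]$. Indeed, either an action is untried at time $n$ and its sum is zero, or an average deviates by at least $t$ and the sum with the matching sign is nonnegative. The maximal inequality, applied to the $2m$ pairs, gives

$$\Pr(W_n\ge t)\le2m\,e^{-ct^2}. \tag{6}$$

This also holds for $t>1$, since $W_n\le1$.

By hypothesis, $c\eta^2\ge\ln(12m/\delta)$. Therefore (6) gives $\Pr(W_n\ge\eta)\le\delta/6<\delta$, and

$$(E[W_n])^2\le E[W_n^2]\le\int_0^\infty\min\{1,2me^{-cs}\}\,ds=\frac{\ln(2em)}{c}\le\eta^2 .\qquad\blacksquare$$

## Appendix II: Proof of Lemma 3.2

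Every call at a stage $i<H$ satisfies

$$\big|\hat V_i(x)-V_i^*(x)\big|\le W_{K_i}+b_i. \tag{7}$$

If all actions have been tried, this follows from $|\max_a u(a)-\max_a v(a)|\le\max_a|u(a)-v(a)|$. Otherwise $W_{K_i}=D$, and both values lie in $[0,D]$.

For $1\le i\le H-1$, the difference $q_{i-1}(x,a)-Q_{i-1}^*(x,a)$ is the expectation of $\hat V_i(y)-V_i^*(y)$ at $y=f(x,a,w)$. Conditioning on $w$, and then using (7) and Lemma 3.1 with $n=K_i$, we obtain

$$b_{i-1}\le\sup_{y\in X}E\big|\hat V_i(y)-V_i^*(y)\big|\le\eta_i+b_i .$$

Since $\hat V_H=V_H^*=0$, we have $b_{H-1}=0$. Summing over $i$ proves the lemma. $\blacksquare$

## Appendix III: Proof of Theorem 3.1

We first compare the constants. Since $h(u)=\int_0^u\ln(1+s)\,ds\le u^2/2$, we have $M\ge2D^2\eta^{-2}\ln(4/\delta)$. Since $\ln l\le l-1=1/(2m-1)$, we have $1/\ln l\ge m$ and $lM/\ln l\ge2mM\ge12m$. Hence

$$\lambda(\eta,\delta)\ge2mM\ln(12m)\ge\frac{4mD^2}{\eta^2}\Big(1+\ln\frac1\delta\Big)\ln(12m)\ge\nu(\eta,\delta)\ge\nu(\eta,1).$$

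In part 1, put $\gamma=\theta$. In part 2, put $\gamma=\epsilon$ and $n=K_0$. Lemma 3.2 with $\eta_i=\gamma/2^{i+2}$ gives $b_0\le\gamma/4$. By Lemma 3.1 at the root, the event $G=\{W_n<\gamma/4\}$ has probability greater than $1-\delta_0$.

For part 2, (7) gives $|\hat V_0(x_0)-V_0^*(x_0)|<\epsilon/2$ on $G$, as required.

For part 1, note that $\theta\le D$. On $G$, every action has therefore been tried by time $n$, and

$$\big|\hat Q_k(a)-Q_0^*(x_0,a)\big|\le W_n+b_0<\theta/2\qquad\text{for all }a\in A,\ n\le k\le K_0 .$$

It follows that $\hat a_k=a^*$ for all these $k$. Each of the last $K_0-n$ updates then multiplies the total probability of the other actions by $1-\mu_0$, which proves (2). Under (3), the right-hand side of (2) is less than $\epsilon$. $\blacksquare$

## References

[1] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," arXiv:2303.03390, 2023.

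[2] H. S. Chang, M. C. Fu, J. Hu, and S. I. Marcus, "An adaptive sampling algorithm for solving Markov decision processes," *Oper. Res.*, vol. 53, no. 1, pp. 126–139, 2005.

[3] H. S. Chang, M. C. Fu, J. Hu, and S. I. Marcus, "Recursive learning automata approach to Markov decision processes," *IEEE Trans. Autom. Control*, vol. 52, 2007, doi:10.1109/TAC.2007.900859.

[4] H. S. Chang, J. Hu, M. C. Fu, and S. I. Marcus, *Simulation-Based Algorithms for Markov Decision Processes*, 2nd ed. London, U.K.: Springer, 2013.

[5] R. Combes and A. Proutiere, "Unimodal bandits: Regret lower bounds and optimal algorithms," arXiv:1405.5096, 2014.

[6] J.-B. Grill, M. Valko, and R. Munos, "Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning," in *Adv. Neural Inf. Process. Syst.*, 2016. Also arXiv:2604.14974.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

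[8] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Mach. Learn.*, vol. 49, pp. 193–208, 2002.

[9] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *J. Appl. Probab.*, vol. 49, no. 3, pp. 795–805, 2012.

[10] K. Rajaraman and P. S. Sastry, "Finite time analysis of the pursuit algorithm for learning automata," *IEEE Trans. Syst., Man, Cybern. B*, vol. 26, no. 4, pp. 590–598, 1996.

[11] J. Shin, A. Ramdas, and A. Rinaldo, "On the bias, risk and consistency of sample means in multi-armed bandits," arXiv:1902.00746, 2019.

[12] A. N. Shiryaev, *Probability*, 2nd ed. New York: Springer-Verlag, 1995.
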